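# Optimal Approximation of Minimax Regret in Uncertain Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for an uncertain Markov decision process (UMDP) has low maximum regret if it is nearly optimal in every model of an uncertainty set. Rigter, Lacerda and Hawes proposed a dynamic programme for this objective and claimed that it is exact for independent uncertainties. They later withdrew the claim, and the problem is now known to be NP-hard. We determine how well it can be approximated when both costs and transitions are uncertain. The answer is governed by the *depth* $d$ of the uncertainty, which is at most the number of uncertain decisions on a path. A midpoint Bellman equation yields, in polynomial time, a deterministic stationary policy whose maximum regret is within a factor $2^d$ of the optimum over all policies, whatever the number of states, actions and models. For every $d$, no polynomial-time algorithm achieves $2^d-\varepsilon$ unless NP = RP. When up to $w$ state-action pairs may be coupled, the optimal factor is $(w+1)^d$. For unbounded depth, we obtain a factor of 2 up to an error that is quadratic in the size of the uncertainty.

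## Introduction

Planning with a Markov decision process (MDP) requires costs and transition probabilities, and these are rarely known exactly. An uncertain MDP (UMDP) replaces the single model by a set of candidates. *Minimax regret* asks for the policy whose loss, relative to the best policy for the true model, is smallest in the worst case.

For example, consider a course of treatment in which long and well understood phases of care are separated by a few one-off interventions with poorly known effects. Planning for the worst outcome may reject an intervention that is slightly harmful in one model and very helpful in the others. Regret takes that lost benefit into account.

Rigter, Lacerda and Hawes (2021) studied this objective for stochastic shortest path (SSP) problems. Their main claim was that minimax value iteration on a regret Bellman equation is exact when uncertainties are independent across state-action pairs. Their corrigendum withdraws this claim and leaves an additive error bound. Exact optimisation has since been proved NP-hard (Engelen et al. 2026). This leaves the question of what an efficient algorithm can guarantee for independent uncertainties. To our knowledge, no approximation factor independent of the size of the UMDP was known once transitions are uncertain.

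In this work, we answer the question in terms of the depth $d$ of the uncertainty. In the example, $d$ is the number of interventions, however long the treatment lasts. Our contributions are:

- A polynomial-time $2^d$-approximation of minimax regret for independent uncertainties (Proposition 2). It extends to $(w+1)^d$ when blocks of $w$ pairs are coupled (Proposition 3).
- A proof that these factors are optimal for every $d$ and $w$, unless NP = RP (Proposition 4).
- A guarantee for unbounded depth whose additive error is of second order in the uncertainty, where the bound of Rigter et al. is of first order (Proposition 5).

We also show that their algorithm, robust planning and planning in an averaged model all have unbounded approximation ratio at depth one.

## Related Work

Under independence, the worst-case expected cost can be optimised by dynamic programming (Iyengar 2005; Nilim and El Ghaoui 2005; Wiesemann, Kuhn and Rustem 2013). Minimax regret was studied for uncertain rewards by Xu and Mannor (2009) and Regan and Boutilier (2009). For uncertain transitions, Ahmed et al. (2013, 2017) use mixed integer programmes and a myopic surrogate. Rigter et al. (2021) let an adversary change the model every $n$ steps.

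On the negative side, Ghavamzadeh, Petrik and Chow (2016) showed hardness for regret against a baseline policy. For independent uncertainties, Engelen et al. (2026) prove that evaluating maximum regret is coNP-hard and that minimising it is NP-hard. They also show that minimisation over deterministic stationary policies in acyclic models is $\Sigma_2^p$-complete. Lutz et al. (2026) prove hardness for explicit lists of models, and Song and Marrero (2026) give hardness results and computable regret certificates for set-valued policies. These hardness results are stated for exact problems. Ours identifies the approximation threshold.

The closest positive result is that of Kasperski and Zieliński (2006): for a linear objective with interval costs, optimising the midpoint costs gives a 2-approximation. Conde (2012) extends this to symmetric sets, and Mastin, Jaillet and Chin (2015) treat randomised solutions. Averaging $k$ cost scenarios gives a factor $k$ (Aissi, Bazgan and Vanderpooten 2009). A recent preprint (arXiv:2612.24935) addresses inapproximability for interval costs. When only costs are uncertain, our upper bound reduces to these known arguments. With uncertain transitions the objective is not linear in the parameters, and no nominal transition function chosen independently of the costs can work (Proposition 6).

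Our backup applies the criterion of Hurwicz (1951) with equal weights. Recursions of this kind have been used to model attitudes to ambiguity (e.g. Saghafian 2018). Our contribution is the regret guarantee and its optimality.

## Preliminaries

**Definition 1.** An SSP MDP $M$ has a finite state set $S$, an initial state $s_0$, terminal goal states $G$, and a finite action set at each $s\notin G$. The *parameters* of a pair $e=(s,a)$ are its expected cost $\bar C_M(e)$ and its successor distribution $T_M(e,\cdot)$. Costs are positive, and $G$ is reachable from every state.

A policy maps histories of states and actions to distributions over actions. We write $V_M(s,\pi)$ for its expected total cost and $V_M^*(s)$ for the optimum. The Bellman equation has $V^*_M$ as its unique solution, this solution can be found by linear programming, and greedy policies are optimal from every state (Bertsekas and Tsitsiklis 1991). We write $\mu_M^\pi(e)$ for the expected number of times that $\pi$ executes $e$ from $s_0$.

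**Definition 2.** A UMDP is a finite set $\xi$ of SSP MDPs, called *samples*, which differ only in their parameters. A pair is *uncertain* if its parameters vary over $\xi$. The uncertain pairs are partitioned into *blocks*, and $\xi=\prod_B\xi_B$, where $\xi_B$ lists the possible joint parameters of block $B$. Uncertainties are *independent* if each block is a single pair. The UMDP has *width* $w$ if each block has at most $w$ pairs or at most $w+1$ samples.

The input lists each $\xi_B$ with rational entries, so $\xi$ may be exponentially large. We also use the mixed models $\operatorname{conv}\xi=\prod_B\operatorname{conv}\xi_B$, which are again SSP MDPs.

A *path* is a sequence of states and actions in which each transition is possible in some sample. If the UMDP is acyclic, positivity of costs is no restriction. Let $\Phi(s)$ be a large multiple of the length of the longest path from $s$, and add $\Phi(s)-\Phi(s')$ to the cost of each step from $s$ to $s'$. This makes costs positive and preserves all differences between policies. We therefore use costs of either sign in acyclic examples.

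**Definition 3.** Write $B\to B'$ if some path executes a pair of $B$ whose *transitions* are uncertain and later executes a pair of $B'$. The *level* of $B$ is the largest $\ell$ for which there is a chain $B_1\to\dots\to B_\ell=B$. The *depth* $d$ is the largest level. It is infinite if $\to$ has a cycle or a loop.

For independent uncertainties, $d$ is at most the largest number of uncertain pairs on a path, and hence at most the horizon in a finite-horizon problem. Finite depth permits cycles through pairs with known transitions. If only costs are uncertain, then $d=1$.

**Problem 1.** Find a policy that minimises
$$\operatorname{Reg}(\pi)=\max_{M\in\xi}\big[V_M(s_0,\pi)-V_M^*(s_0)\big].$$

We write $\mathrm{OPT}$ for the infimum over all policies, including stochastic and history-dependent ones.

## Midpoint Bellman Equation

For $V:S\to\mathbb R$ vanishing on $G$, let $Q_M^V(e)=\bar C_M(e)+\sum_{s'}T_M(e,s')V(s')$. The *midpoint Bellman equation* is
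$$V(s)=\min_a\ \tfrac12\Big[\max_{M\in\xi}Q_M^V(s,a)+\min_{M\in\xi}Q_M^V(s,a)\Big],\qquad s\notin G.\tag{1}$$
A *midpoint policy* picks a minimising action at each state.

Equation (1) does not compute a regret. It provides a single reference function against which all policies can be compared in all models. Given $V$ and a reference model $M_0$, define for $e=(s,a)$
$$g(e)=Q^V_{M_0}(e)-V(s),\qquad z_M(e)=Q_M^V(e)-Q^V_{M_0}(e).$$
The deviation $z_M(e)$ depends only on the parameters of $e$ in $M$, so we also write $z_m(e)$ for $m\in\operatorname{conv}\xi_B$ and $e\in B$.

**Proposition 1.** *If $\pi$ has finite expected cost in $M$, then*
$$V_M(s_0,\pi)=V(s_0)+\sum_e\mu_M^\pi(e)\,\big[g(e)+z_M(e)\big].\tag{2}$$

This is the standard telescoping identity (e.g. Kakade and Langford 2002). Taking $M_0=M$ and $V=V_M^*$ gives the regret decomposition of Rigter et al. We instead keep $V$ fixed while $M$ varies. Complete proofs of all propositions are in the appendices.

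## Minimax Regret Optimisation

### Independent Uncertainties

**Proposition 2.** *Suppose that uncertainties are independent and the depth $d$ is finite. Then (1) has a solution that can be computed in polynomial time, and every midpoint policy $\hat\pi$ satisfies*
$$\operatorname{Reg}(\hat\pi)\le 2^d\,\mathrm{OPT}.$$

*Proof sketch:* Let $M_0$ average the two extreme samples in (1) at each pair. Each deviation $z(e)$ then ranges over an interval symmetric about zero. Fix a policy $\pi$ with maximum regret $R$, and a sample $M$. Let $F_\ell$ be the advantage that $\pi$ gains over $\hat\pi$ from deviations at levels up to $\ell$.

Now follow $M$ below level $\ell$, reverse its deviations at level $\ell$, and follow $M_0$ above. This leaves the visit counts at level $\ell$ unchanged, so the contribution of that level changes sign. Since $\pi$ loses at most $R$ in any model, $F_\ell+R\le2(F_{\ell-1}+R)$. Iterating gives the result. ∎

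### Dependent Uncertainties

The deviations of a larger block need not form a symmetric set. It suffices to reverse a fraction of each deviation.

**Definition 4.** A model $M_0\in\operatorname{conv}\xi$ is a *$w$-centre* if, with $V=V^*_{M_0}$, every block $B$ satisfies
$$\forall m\in\xi_B\ \ \exists m'\in\operatorname{conv}\xi_B:\qquad z_{m'}(e)=-z_m(e)/w\quad\text{for all }e\in B.\tag{3}$$

For fixed $V$, condition (3) asks for a Minkowski-type centre of the block's $Q$-values (Grünbaum 1963). Since $V$ itself depends on $M_0$, we choose the centres one level at a time.

**Algorithm 1.**

1. Set $M_0$ to any sample.
2. For $\ell=d,d-1,\dots,1$:
   - Compute $V=V^*_{M_0}$.
   - For each block $B$ of level $\ell$, replace its parameters in $M_0$ by a point of $\operatorname{conv}\xi_B$ that satisfies (3) for this $V$.
3. Return a deterministic greedy policy $\hat\pi$ for $V^*_{M_0}$ in $M_0$.

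**Proposition 3.** *For width $w$ and finite depth $d$, Algorithm 1 finds a $w$-centre and*
$$\operatorname{Reg}(\hat\pi)\le(w+1)^d\,\mathrm{OPT}.$$
*It runs in polynomial time for each fixed $d$. If every block is a single pair or has at most $w+1$ samples, it runs in polynomial time for arbitrary finite $d$.*

For example, if only the actions at a common state are coupled, and each state has at most $|A|$ actions, the factor is at most $(|A|+1)^d$.

### Optimality of the Factor

**Proposition 4.** *Fix integers $w,d\ge1$ and $\varepsilon>0$. Consider acyclic UMDPs of width $w$ and depth at most $d$ whose paths have at most $d+3$ steps.*

*(a) Unless NP = RP, no polynomial-time algorithm always returns a policy with $\operatorname{Reg}(\pi)\le((w+1)^d-\varepsilon)\,\mathrm{OPT}$.*

*(b) For $d\ge2$, the same holds for the factor $(w+1)^{d-1}-\varepsilon$ unless P = NP.*

*For $w=1$ the hard instances have independent uncertainties. Both statements remain true if $\mathrm{OPT}$ is taken over deterministic stationary policies only.*

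The returned policy may be of any kind, provided that its action probabilities can be computed in polynomial time.

*Proof sketch:* Let $K=(w+1)^d$. A gadget of depth $d$ lets the adversary select one of $K$ numbers. The agent either accepts a reward just above $1/K$, or plays a game in which it earns 1 for naming the selected number. We build the game from a Boolean formula.

If the formula is unsatisfiable, playing never pays, so any approximation algorithm must decline. If it has exactly one satisfying assignment, there is essentially one useful way to play. Using it with probability $1-1/K$ has regret about $(1-1/K)/K$, while declining has regret about $1-1/K$. ∎

### Unbounded Depth

By Proposition 4, no constant factor is achievable for all depths. The midpoint equation still gives a guarantee. We use the constants of Rigter et al.: costs are at most $C_{max}$, and at each pair any two samples differ by at most $\delta_C$ in expected cost and $\delta_T$ in total variation. Suppose that the expected number of steps to $G$ is at most $H$ from every state, for every policy, even if the sample may change at each step. Put
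$$E=(\delta_C+\delta_TC_{max}H)H.$$

**Proposition 5.** *Suppose that uncertainties are independent, with any depth, and let $0<\varepsilon\le C_{max}$. After $O(H\log(2HC_{max}/\varepsilon))$ sweeps of value iteration on (1), the greedy policy $\hat\pi$ satisfies*
$$\operatorname{Reg}(\hat\pi)\le\min\big\{E,\ \ 2\,\mathrm{OPT}+2\delta_TH\,E\big\}+\varepsilon.$$

*Proof sketch:* Reverse all deviations at once. This now changes the visit counts, but only by $O(\delta_TH^2)$ in total. ∎

Proposition 3 of Rigter et al. bounds the error of their objective by $(\delta_C+2\delta_{V^*}+2\delta_TC_{max}H)H$, where $\delta_{V^*}$ is the variation of the optimal values. That error alone is at least $E$. The additive term $2\delta_TH\,E$ is quadratic in $(\delta_C,\delta_T)$ and vanishes for known transitions. Their statement concerns one policy and assumes the bound $H$ for that policy. Ours compares against all policies and assumes it for all.

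### Discussion

**Complexity.** In an acyclic UMDP, one backward sweep solves (1), using a number of arithmetic operations linear in the input size. The algorithm never evaluates the maximum regret of a policy, so the hardness of evaluation is no obstacle.

**Scope.** If one block controls several transitions along the same path, the depth is infinite. Such fully coupled UMDPs are not covered by our guarantees. For $w>1$ the hard instances couple different states, so we do not claim optimality when coupling is confined to a single state.

## Evaluation

Our comparison with existing methods is analytical, and we report no experiments. We use independent uncertainties of depth one, where a midpoint policy has ratio $\operatorname{Reg}/\mathrm{OPT}$ at most 2.

**Proposition 6.** *For each method below, there are arbitrarily large acyclic UMDPs with independent uncertainties and depth one on which it has the stated ratio.*

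*(a) The algorithm of Rigter et al., with any fixed option length $n$, has ratio at least $|S|/8$. This holds for deterministic and stochastic options, with or without action pruning.*

*(b) The policy with least worst-case cost has ratio at least $|S|/2-2$. So does any method that plans in a nominal MDP whose transitions are chosen without reference to the costs, such as the averaged MDP.*

*Proof sketch:* In (a), each of many states has a sample in which the natural action is wrong, but each sample affects only one state. An adversary that changes the sample is credited with all of these errors. In (b), the only good outcome is placed where the nominal model has least probability. ∎

## Conclusion

For independent uncertainties of depth $d$, minimax regret can be approximated within $2^d$ by dynamic programming, and no better factor is possible in polynomial time unless NP = RP. For width $w$ the threshold is $(w+1)^d$. It remains open whether these exact thresholds follow from P ≠ NP alone, and what the threshold is when only actions at the same state are coupled.

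## Appendix A. Proof of Proposition 1

Costs are positive, so the number of steps has finite expectation. Along a run that reaches $G$, the increments $V(s_{t+1})-V(s_t)$ sum to $-V(s_0)$. They are bounded, so we may take expectations term by term:
$$\sum_{e=(s,a)}\mu_M^\pi(e)\Big[\sum_{s'}T_M(e,s')V(s')-V(s)\Big]=-V(s_0).$$
Add $\sum_e\mu^\pi_M(e)\bar C_M(e)=V_M(s_0,\pi)$ and use $Q_M^V(e)-V(s)=g(e)+z_M(e)$. ∎

## Appendix B. Proof of Propositions 2 and 3

The level of an uncertain pair means the level of its block.

**Lemma 1.** *Suppose that the depth is finite, and let $M\in\operatorname{conv}\xi$.*

*(i) If $e$ has level $\ell$, then for every policy $\pi$, $\mu_M^\pi(e)$ depends on $M$ only through blocks of level below $\ell$.*

*(ii) There is a random sample $N\in\xi$ such that $V_M(s_0,\pi)=\mathbb E\,V_N(s_0,\pi)$ for every policy $\pi$.*

*(iii) A stationary policy with finite cost from every state in $M$ has finite cost in every model of $\operatorname{conv}\xi$.*

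*Proof.* The count $\mu_M^\pi(e)$ is a sum over histories that end by executing $e$. Each term is a product of action probabilities, which do not depend on $M$, and transition probabilities of the earlier pairs. An earlier pair with uncertain transitions has lower level than $e$. This proves (i).

For (ii), write each block of $M$ as a convex combination of samples, and draw the blocks of $N$ independently with these weights. Expand $V_N(s_0,\pi)=\sum_e\mu_N^\pi(e)\bar C_N(e)$ over histories. Each term has at most one random factor from each block $B$, since two would give $B\to B$. Its expectation is therefore the corresponding term for $M$. All terms are nonnegative, so we may sum them.

For (iii), let $H_0$ bound the expected number of steps in $M$ from any state. Up to the execution of the next pair with uncertain transitions, or arrival in $G$, a run has the same law in every model. Each such segment has expected length at most $H_0$. A path has at most $d$ steps with uncertain transitions, so the total expected length is at most $(d+1)H_0$. ∎

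**Lemma 2.** *Algorithm 1 finds a $w$-centre within the time stated in Proposition 3.*

*Proof.* Fix $V$ and a block $B$. Let $y_m=(Q_m^V(e))_{e\in B}$ and $P=\operatorname{conv}\{y_m:m\in\xi_B\}$. By the definition of width, $\dim P\le w$. Condition (3) says that the $Q$-vector of $M_0$ on $B$ lies in each of the convex sets
$$P_m=\frac{y_m+wP}{w+1}\subseteq P,\qquad m\in\xi_B.$$
Any $w+1$ of these sets, with repetitions allowed, contain the average of the corresponding points $y_m$. By Helly's theorem they all have a common point.

Such a point is found by a linear programme in the mixture weights of $M_0$ and of each $m'$. For a single pair we can simply average the two extreme samples. For at most $w+1$ samples we can take their uniform average.

We next check that (3) survives the later changes to $V$. Let $B$ have level $\ell$, and let $e\in B$.

- If $e$ has known transitions, changing $V$ shifts $Q^V_m(e)$ equally for all $m$, so its deviations do not change.
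- Otherwise, every uncertain pair reachable from a possible successor of $e$ has level above $\ell$. These pairs already have their final parameters when level $\ell$ is processed. So $V$ already has its final values at the successors of $e$.

Thus the final $M_0$ is a $w$-centre.

The algorithm solves $d+1$ MDPs and at most one further linear programme per block. Each round increases the encoding length at most polynomially. With the two averaging rules, every parameter of $M_0$ is a uniform average of input parameters, so the encoding length is polynomial regardless of $d$. ∎

**The approximation factor.** Let $M_0$ be a $w$-centre, let $V=V^*_{M_0}$, and let $\hat\pi$ be greedy. Then $g\ge0$, and $g=0$ on the pairs used by $\hat\pi$. Fix any policy $\pi$ with $R=\operatorname{Reg}(\pi)<\infty$. By Lemma 1(ii) and (iii), both policies have finite cost throughout $\operatorname{conv}\xi$. Define
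$$F(M)=\sum_e\big[\mu_M^{\hat\pi}(e)-\mu_M^\pi(e)\big]z_M(e).$$
For every $M\in\operatorname{conv}\xi$,
$$-R\ \le\ V_M(s_0,\hat\pi)-V_M(s_0,\pi)\ \le\ F(M).\tag{4}$$
The left inequality holds on $\xi$ by the definition of $R$, and extends to $\operatorname{conv}\xi$ by Lemma 1(ii). The right inequality follows from (2).

Fix $M\in\xi$. Let $F_\ell$ be the part of $F(M)$ contributed by pairs of level at most $\ell$. Known pairs have $z=0$, so $F_0=0$ and $F_d=F(M)$. Define a model $M^\ell\in\operatorname{conv}\xi$ as follows:

- below level $\ell$, it agrees with $M$;
- at level $\ell$, each block sample $m$ of $M$ is replaced by $m'$ from (3);
- above level $\ell$, it agrees with $M_0$.

By Lemma 1(i), each policy has the same visit counts in $M^\ell$ as in $M$ at all levels up to $\ell$. The deviations of $M^\ell$ are $z_M$ below level $\ell$, $-z_M/w$ at level $\ell$, and zero above. So (4) gives
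$$-R\le F(M^\ell)=F_{\ell-1}-\frac{F_\ell-F_{\ell-1}}{w}.$$
Equivalently, $F_\ell+R\le(w+1)(F_{\ell-1}+R)$. Hence $F(M)+R\le(w+1)^dR$, and
$$V_M(s_0,\hat\pi)-V^*_M(s_0)\le F(M)+\big[V_M(s_0,\pi)-V_M^*(s_0)\big]\le(w+1)^dR.$$
Maximising over $M$ and taking the infimum over $\pi$ proves Proposition 3.

For Proposition 2, take $w=1$. For a single pair, (3) says exactly that $Q^V_{M_0}(e)$ is the midpoint of the extreme $Q$-values. So the optimal value of the centre from Lemma 2 solves (1). Conversely, given any solution $V$ of (1), let $M_0$ average the two extreme samples at each pair. Then $V$ solves the Bellman equation of $M_0$, so $V=V^*_{M_0}$. Thus $M_0$ is a 1-centre, and its greedy policies are the midpoint policies for $V$. ∎

## Appendix C. Proof of Proposition 4

We use two published results.

**Unique solutions (Valiant and Vazirani 1986).** If a polynomial-time algorithm distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment, then NP = RP.

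**Smooth strong canonical PCPs (Paradise 2020).** There are constants $q\ge 1$ and $\alpha>0$, and a polynomial-time map from a formula $\varphi$ to a list $X$ of tests on strings $\omega\in\{0,1\}^N$, with the following properties.

- Each test reads at most $q$ positions, and every position is equally likely to be read by a random test.
- Each satisfying assignment of $\varphi$ determines one *canonical* string, which passes all tests.
- Every string $\omega$ fails at least an $\alpha\Delta(\omega)$ fraction of the tests. Here $\Delta(\omega)$ is the relative Hamming distance to the nearest canonical string, or 1 if there is none.

From smoothness we need only that each position is read by at most a $q/N$ fraction of the tests. After increasing $q$ by one, we may let each test also read a uniformly random position, so that no test is empty. An *answer* to a test is an assignment to its positions that it accepts. If some test has no answer, then $\varphi$ is unsatisfiable and the reduction stops. We exclude this case below.

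### A game with essentially one good labelling

A *projection game* is an explicitly given distribution over triples $(u,v,\psi)$. The map $\psi$ sends labels of the left vertex $u$ to a set $\Sigma$ of labels for the right vertex $v$. We write $\lambda$ and $\rho$ for left and right labellings.

**Lemma 3.** *For each fixed $\gamma>0$, one can construct from $\varphi$ in polynomial time a projection game with label sets of constant size such that:*

*(i) if $\varphi$ is satisfiable, some $\lambda^*,\rho^*$ have $\psi(\lambda^*(u))=\rho^*(v)$ with probability 1;*

*(ii) if $\varphi$ has exactly one satisfying assignment, then $\Pr[\psi(\lambda(u))=\rho(v)\ne\rho^*(v)]\le\gamma^2$ for all $\lambda,\rho$;*

*(iii) if $\varphi$ is unsatisfiable, then $\Pr[\psi(\lambda(u))=\rho(v)]\le\gamma^2$ for all $\lambda,\rho$.*

The construction hides a few real questions among many, in the spirit of Feige and Kilian (2000). Step 2 uses the conditioning method of Raghavendra and Tan (2012) and Brandão and Harrow (2013). To obtain (ii), we make the number of real questions random.

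*Proof.* Let $c=1+q^2/\alpha$. Choose $L$ so that $\Lambda=\sum_{t=1}^L1/t$ satisfies $c/\Lambda\le\gamma^2/2$. Then choose $m$ with $\sqrt{Lq/m}\le\gamma^2/2$, and set $k=m(m+1)L$.

A left vertex is a tuple of $k$ independent uniform tests, and a label answers each of them. Draw $t\in\{1,\dots,L\}$ with probability $1/(t\Lambda)$. Draw $t$ distinct coordinates of the tuple uniformly, in random order, and one uniform position from each of these tests. The right vertex is the list of positions $(i_1,\dots,i_t)$. The map $\psi$ returns the $t$ answer bits at these positions, padded with zeros to lie in $\Sigma=\{0,1\}^L$.

Reading both labellings from a canonical string $\omega^*$ proves (i). In case (ii), call an answer bit *wrong* if it differs from $\omega^*$. In case (iii), call every bit wrong. Fix $\rho$. It suffices to bound the probability of the event $\mathcal W$ that the $t$ bits agree with $\rho(v)$ and at least one is wrong.

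*Step 1: independent answers.* First suppose that each test $x$ is answered independently from some distribution $\beta(\cdot\mid x)$. The pairs $(i_j,b_j)$ of position and bit are then independent copies of a pair $(i,b)$. Let $\omega_i$ be a most likely value of $b$ given $i$. Put
$$\eta=\Pr[b\ne\omega_i],\qquad \zeta=\Pr[b\text{ is wrong}].$$

If a test rejects $\omega$, each of its answers differs from $\omega$ somewhere. Hence $\eta\ge\alpha\Delta(\omega)/q$. In case (ii), each position is drawn with probability at most $q/N$, so $\zeta\le\eta+q\Delta(\omega)\le c\eta$. In case (iii), $\zeta=1=\Delta(\omega)\le c\eta$ as well.

Given $t$ and the positions, the probability that $b_j$ is wrong and all other bits agree with $\rho(v)$ is at most
$$\Pr[b_j\text{ is wrong}\mid i_j]\prod_{l\ne j}\max_{b}\Pr[b_l=b\mid i_l].$$
Its mean over the positions is $\zeta(1-\eta)^{t-1}$. A union bound over $j$ gives
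$$\Pr[\mathcal W]\le\sum_{t=1}^L\frac{t\zeta(1-\eta)^{t-1}}{t\Lambda}\le\frac c\Lambda\sum_{t=1}^L\eta(1-\eta)^{t-1}\le\frac{\gamma^2}2.$$

*Step 2: arbitrary labellings.* Fix $\lambda$ and randomly permute the $k$ test-answer pairs. This gives an exchangeable sequence $y_j=(x_j,a_j)$ whose tests are still independent and uniform. The game may be taken to use any fixed $t$ distinct entries. With entropy $\mathsf H$ and mutual information $\mathsf I$ in nats, define
$$\theta_i=\mathsf H(a_{i+1}\mid x_{i+1},y_{\le i}),\qquad\iota_i=\mathsf I(x_{i+1};y_{\le i}).$$

By exchangeability, $\theta_i$ is nonincreasing, and it lies in $[0,q]$. So some $j\in\{0,L,\dots,(m-1)L\}$ has $\theta_j-\theta_{j+L}\le q/m$. By exchangeability and independence of the tests,
$$(k-i)\iota_i\le\mathsf I(x_{>i};y_{\le i})=\mathsf I(x_{>i};a_{\le i}\mid x_{\le i})\le iq.$$
Thus $\iota_i\le q/m$ for $i\le mL$.

Condition on $y_{\le j}$, and let $\beta$ be the resulting conditional law of $a_{j+1}$ given $x_{j+1}$. Use an arbitrary answer where this law is undefined. Compare the conditional law of $y_{j+1},\dots,y_{j+L}$ with that of $L$ independent uniform tests answered independently from $\beta$. By the chain rule and exchangeability, the relative entropy, averaged over $y_{\le j}$, equals
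$$L(\ln|X|+\theta_j)-\sum_{i=j}^{j+L-1}(\ln|X|-\iota_i+\theta_i)=\sum_{i=j}^{j+L-1}(\iota_i+\theta_j-\theta_i)\le\frac{2Lq}m.$$
By the inequalities of Pinsker and Jensen, the mean total variation distance is at most $\sqrt{Lq/m}\le\gamma^2/2$. Step 1 applies to every $\beta$, so $\Pr[\mathcal W]\le\gamma^2$. ∎

### Reducing the labels to $K$ values

Let $K=(w+1)^d$ and $[K]=\{1,\dots,K\}$. Let $h:\Sigma\to[K]$ be a uniformly random function, independent of $(u,v,\psi)$. There are only constantly many such functions. For a table $J$ with entries $J(v,h)\in[K]$, put
$$P(\lambda,J)=\Pr\big[h(\psi(\lambda(u)))=J(v,h)\big].$$

**Lemma 4.** *If $\varphi$ is unsatisfiable, then $P(\lambda,J)\le1/K+\gamma$ for all $\lambda,J$. If $\varphi$ has exactly one satisfying assignment, then for all $\lambda,J$,*
$$P(\lambda,J)\le1/K+\gamma+(1-1/K)\,P(\lambda^*,J).$$

*Proof.* We use the second-moment argument behind the leftover hash lemma (Impagliazzo, Levin and Luby 1989). Let $p_v(\sigma)=\Pr[\psi(\lambda(u))=\sigma\mid v]$. Then
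$$P(\lambda,J)-\frac1K=\mathbb E_{v,h}\sum_\sigma p_v(\sigma)\Big(\mathbf 1\{h(\sigma)=J(v,h)\}-\frac1K\Big).$$
In the satisfiable case, the term $\sigma=\rho^*(v)$ contributes at most $(1-1/K)P(\lambda^*,J)$. Let $\Sigma_v$ be the set of remaining labels. In the unsatisfiable case let $\Sigma_v=\Sigma$.

For $j\in[K]$, put $Z_j=\sum_{\sigma\in\Sigma_v}p_v(\sigma)(\mathbf 1\{h(\sigma)=j\}-1/K)$. The values of $h$ are independent, so
$$\mathbb E_h\sum_jZ_j^2\le\sum_{\sigma\in\Sigma_v}p_v(\sigma)^2\le\max_{\sigma\in\Sigma_v}p_v(\sigma).$$
Apply Lemma 3 with $\rho(v)$ a maximiser on the right. The mean of the right side over $v$ is then at most $\gamma^2$. Hence $\mathbb E_{v,h}\max_jZ_j\le\gamma$, which bounds the remaining terms. ∎

### The selection gadget

The gadget has points $0,1,\dots,K$. Points $0$ and $K$ are goal states. A step that arrives at $K$ costs $-(K+1)$, and other arrivals cost nothing. Each interior point is a state with one action.

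For $\nu=0,\dots,d-1$, cut $[0,K]$ into consecutive intervals of length $(w+1)^{\nu+1}$. In each interval, the $w$ interior multiples of $(w+1)^\nu$ form a block. This block has $w+1$ samples. In sample $i\in\{0,\dots,w\}$, its first $i$ points move to the left end of the interval and its other points move to the right end.

Each interior point lies in exactly one block. Each move either terminates or enters a block with larger $\nu$. So the gadget has width $w$ and depth $d$, and every walk in it has at most $d$ steps. For $w=1$ its blocks are single pairs.

Given a sample, let $U_j=1$ if the walk from $j$ ends at $K$, and $U_j=0$ otherwise. We claim that the possible vectors $U$ are exactly
$$U_j=\mathbf 1\{j\ge J\},\qquad J\in[K].\tag{5}$$
Indeed $U_0=0$ and $U_K=1$. If $U$ is nondecreasing on the multiples of $(w+1)^{\nu+1}$, the form of the samples makes it nondecreasing on the multiples of $(w+1)^\nu$. Downward induction on $\nu$ gives (5). Conversely, any $J$ is obtained by moving all interior points $j\ge J$ right and all others left.

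### Part (a)

We may assume $\varepsilon<1$. Let $\tau=1/K+2\gamma$, where the rational $\gamma>0$ is small enough that
$$1-\tau>(K-\varepsilon)(1-1/K)\,\tau.\tag{6}$$
This is possible because (6) holds at $\gamma=0$.

Take an independent gadget for each $(v,h)$. By (5), each sample determines a table $J$, and every table occurs. The rest of the UMDP is known. From $s_0$ the process moves at no cost to one of $K$ *gates*, chosen uniformly. Each gate has two actions.

- **Decline.** Pay $-\tau$. Draw $v$ and $h$, and enter gadget $(v,h)$ at a uniform point of $\{0,\dots,K\}$.
- **Play.** Move at no cost to a state $u$ drawn from the game. The actions at $u$ are its labels. After label $a$, draw $(v,\psi)$ given $u$, draw $h$, and put $b=h(\psi(a))$. Enter gadget $(v,h)$ at a uniform point of $\{0,\dots,K\}$, except that the outcome $b-1$ is replaced by $b$.

This UMDP has polynomial size, width $w$ and depth $d$. Its paths have at most $d+3$ steps.

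Uniform entry to a gadget has expected cost $-\sum_jU_j$. Replacing $b-1$ by $b$ lowers this by $U_b-U_{b-1}=\mathbf 1\{b=J(v,h)\}$. Both actions give $(v,h)$ the same distribution. So playing with labelling $\lambda$ saves exactly
$$P(\lambda,J)-\tau$$
relative to declining. A general policy that plays at a gate uses a mixture of labellings.

*Suppose $\varphi$ is unsatisfiable.* By Lemma 4, the saving is at most $-\gamma$ in every sample. So $\mathrm{OPT}=0$, and a policy has zero regret exactly when it never plays.

*Suppose $\varphi$ has exactly one satisfying assignment.* For $J(v,h)=h(\rho^*(v))$ we have $P(\lambda^*,J)=1$. So never playing has maximum regret at least $1-\tau$.

Let $\pi^\circ$ be the deterministic stationary policy that declines at one gate and plays $\lambda^*$ at the others. Fix any $J$, and write $P^*=P(\lambda^*,J)$. Then $\pi^\circ$ saves $(1-1/K)(P^*-\tau)$. By Lemma 4, no policy saves more than $(1-1/K)P^*$. Therefore
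$$\mathrm{OPT}\le\operatorname{Reg}(\pi^\circ)\le(1-1/K)\,\tau.$$
By (6), a $(K-\varepsilon)$-approximate policy must play with positive probability.

Inspecting the returned policy at the gates thus distinguishes the two cases. By the theorem of Valiant and Vazirani, NP = RP.

### Part (b)

Use gadgets of depth $d-1$, so that now $K=(w+1)^{d-1}$, and choose $\tau$ as in (6). Negate all costs. Give each state $u$ a single action, which forms its own block and has one sample for each former label. The adversary now chooses both $\lambda$ and $J$, and the depth is at most $d$. Up to a term common to all policies, declining costs $\tau$ and playing costs $P(\lambda,J)\in[0,1]$.

If $\varphi$ is unsatisfiable, then $P(\lambda,J)<\tau$ in every sample. So $\mathrm{OPT}=0$, and only always playing attains it.

If $\varphi$ is satisfiable, then by Lemma 3(i) always playing has maximum regret $1-\tau$. Playing at exactly one gate has maximum regret at most
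$$\max\{(1-\tau)/K,\ (1-1/K)\tau\}=(1-1/K)\tau.$$
By (6), a $(K-\varepsilon)$-approximation decides satisfiability.

Both parts compare only against deterministic stationary policies, which proves the last sentence of the proposition. ∎

## Appendix D. Proof of Proposition 5

**Value iteration.** Let $V_0=0$, and obtain $V_{k+1}$ by applying the right side of (1) to $V_k$. The update is monotone, so $V_k$ is nondecreasing in $k$. It is bounded by the largest expected $k$-step cost over policies and stepwise choices of sample. Hence $0\le V_k\le C_{max}H$.

Let $p_k(s)$ be the largest probability, over the same choices, of being outside $G$ after $k$ steps from $s$. Induction gives $V_{k+1}-V_k\le C_{max}p_k$. Markov's inequality, applied every $\lceil2H\rceil$ steps, gives $p_k\le2^{-\lfloor k/\lceil2H\rceil\rfloor}$. After the stated number of sweeps, therefore, $V_{k+1}-V_k\le\varepsilon/(2H)$.

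Put $V=V_k$, and let $M_0$ average the extreme samples for $V$ at each pair. Then $g\ge0$, and $g\le\varepsilon/(2H)$ on the pairs used by $\hat\pi$. Each $z_M(e)$ lies in an interval $[-r(e),r(e)]$ whose endpoints are attained by samples. Moreover,
$$r(e)\le\tfrac12(\delta_C+\delta_TC_{max}H)=\frac E{2H}.$$

Fix a policy $\pi$, and write $y_M=\mu_M^{\hat\pi}-\mu_M^\pi$. By (2), for every sample $M$,
$$V_M(s_0,\hat\pi)-V_M(s_0,\pi)\le\sum_ey_M(e)z_M(e)+\frac\varepsilon2.\tag{7}$$

**The first bound.** Take $\pi$ optimal for $M$. Since $\|y_M\|_1\le2H$, inequality (7) bounds the regret of $\hat\pi$ in $M$ by $E+\varepsilon/2$.

**The second bound.** For any policy and any samples $M,M'$, couple the two runs maximally at each step until they first reach different states. They separate with probability at most $\delta_TH$. Each then continues for at most $H$ steps in expectation. So their visit counts differ by at most $2\delta_TH^2$ in $\ell_1$ norm. Applying this to both $\hat\pi$ and $\pi$ gives
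$$\|y_M-y_{M'}\|_1\le4\delta_TH^2.$$

Now let $\pi$ be arbitrary, with $R=\operatorname{Reg}(\pi)$. Fix a sample $M$ and put $Y=\sum_e|y_M(e)|\,r(e)$. By independence, there is a sample $M'$ with $y_M(e)z_{M'}(e)=-|y_M(e)|\,r(e)$ for every $e$. Applying (7) to $M'$ gives
$$-R\le\sum_ey_{M'}(e)z_{M'}(e)+\frac\varepsilon2\le-Y+2\delta_TH\,E+\frac\varepsilon2.$$
Applying (7) to $M$ then gives
$$V_M(s_0,\hat\pi)-V_M^*(s_0)\le Y+\frac\varepsilon2+R\le2R+2\delta_TH\,E+\varepsilon.$$
Maximise over $M$ and take the infimum over $\pi$. ∎

## Appendix E. Proof of Proposition 6

**Part (a).** Let $m\ge3$. There are $m$ leaf states. Leaf $i$ has one action, which reaches the goal at cost $2m\,c_i$. The values $c_i\in\{-1,1\}$ are independently uncertain.

For each $\sigma\in\{-1,1\}^m$ there is a state with two actions. Action $a$ costs 0 and moves to each leaf with probability $1/(2m)$. Action $b$ costs $m-1$ and moves to leaf $i$ with probability $(1-\sigma_i)/(2m)$. Any remaining probability goes to the goal.

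At $s_0$, the action *go* reaches a uniformly random $\sigma$ after exactly $n$ cost-free steps. The action *bypass* has the same successor distribution as $a$, and an independently uncertain cost in $\{-2^{1-m},1/2\}$. Only costs are uncertain, so $d=1$. There are $2^m+m+n+1$ states.

At $\sigma$, the total cost of $b$ exceeds that of $a$ by $m-1-\langle\sigma,c\rangle$. This is $-1$ if $c=\sigma$, is at least 1 otherwise, and is $2m-1$ if $c=-\sigma$. So taking *go* and then always $a$ has maximum regret at most $2^{1-m}$. Taking *bypass* has maximum regret $1/2+2^{-m}$. At $s_0$ and at each $\sigma$, both actions are uniquely optimal in some sample, so pruning removes nothing.

The recursion of Rigter et al. scores an option, in a given sample, by its expected sum of optimality gaps plus the recursion's value at the state where it ends. The sample is chosen afresh for each option. At $\sigma$, using $b$ with probability $p$ has worst-case score
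$$\max\{1-p,\ (2m-1)p\}\ge1-\tfrac1{2m}\ge\tfrac56.$$
An option that starts with *go* ends at some $\sigma$, so it scores at least $5/6$ in every sample. *Bypass* scores at most $1/2+2^{-m}\le5/8$ in every sample. The algorithm therefore takes *bypass* with probability 1. Its ratio exceeds $2^{m-2}$, which is at least $|S|/8$ once $2^m\ge m+n+1$.

**Part (b).** Let $N\ge3$. At $s_0$, action $a$ costs 0 and has $N$ samples, the $i$th of which moves to state $i$ with certainty. One of these $N$ states reaches the goal at cost 0, and the others at cost 1. Action $b$ reaches the goal directly at cost $1-2/N$. Make the free state one whose nominal probability is at most $1/N$.

Action $a$ has worst-case cost 1 and nominal cost at least $1-1/N$, so both methods choose $b$. The maximum regrets of $a$ and $b$ are $2/N$ and $1-2/N$. The ratio is therefore at least $N/2-1=|S|/2-2$. ∎
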